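# The Causal Subspace Can Be Easier Than the Causal Effect: Root-$n$ Dimension Reduction from Slow Nuisance Estimates under Independent Exposure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sufficient dimension reduction seeks the linear combinations through which an exposure vector affects the mean outcome. We ask how accurate the nuisance estimates must be to recover their span, the causal central mean subspace (CCMS). We assume that confounding is additive, that the exposures equal a function of the covariates plus independent noise with an unknown smooth positive density, and that a richness condition holds, as it always does for Gaussian noise.

Suppose the exposure regression has uniform error at most $\delta_n$, decaying polynomially, and the confounder term has $L_2$ error at most $\eta_n$, with both bounds known. We estimate the CCMS of a fixed smooth surface at the rate $n^{-1/2}+\eta_n\delta_n^{k}$, where $k$ is an explicit index of the noise law and the surface. The index is infinite unless some directional derivative of the link is an exponential polynomial. When it is infinite, any polynomial rate for the exposure regression gives a root-$n$ subspace, with no outcome regression and no propensity score. When it is finite, local minimax lower bounds under exponential moment conditions show that the root-$n$ threshold is sharp, and that the whole rate is sharp for Gaussian noise.

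We also find the minimax rate for the surface. For Gaussian noise it always contains the product $\eta_n\delta_n$. Finally, for noise with bounded scores, such as Student noise, the subspace remains root-$n$ estimable when covariates modify the effect of the reduced exposure.

## 1 Introduction

Studies of environmental mixtures often ask which combinations of pollutants affect health. Let $Y^x$ be the potential outcome at exposure $x\in\mathbb R^p$. Causal sufficient dimension reduction assumes that the exposure-response surface (ERS) $\mathbb E(Y^x)$ has the form $g(\beta^\top x)$, with $\beta\in\mathbb R^{p\times d}$ and an unknown link $g$. The smallest such column space is the causal central mean subspace (CCMS).

Nabi, McNutt and Shpitser (2022) estimate the CCMS through a marginal structural model. Their root-$n$ theory asks for nuisance errors below $n^{-1/4}$. Hsiao, Chang and Nabi (2026) apply an ordinary dimension reduction method to transformed data. Their error bound contains $R_n/h$, where $R_n$ is the uniform error of a first-stage ERS estimate and $h\to0$ is a bandwidth. Their guarantee for the subspace is therefore slower than the first stage.

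Hsiao et al. also study additive confounding with independent exposure noise. In that model they residualize the outcome and the exposures on the covariates, and they note that this construction needs all $p+1$ regressions to be correct. We show that the model permits much more. For most links the outcome regression can be omitted, and the exposure regressions may converge at any polynomial rate. The CCMS is still root-$n$ estimable, even in cases where every estimator of the ERS converges arbitrarily slowly.

The reason is as follows. Let $\rho$ be the noise density, and consider the units whose fitted exposure is $t$. To order $k$, the confounding left among them is a combination of the functions $\partial^\alpha\rho(x-t)/\rho(x-t)$ with $|\alpha|\le k$. A change in the causal surface is the same function of $x$ for every $t$. It can be mistaken for confounding only if it lies in all of these spaces at once, which forces it to be an exponential polynomial. Rotating the index of a typical surface produces no such function.

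The closest earlier work concerns a scalar treatment with a linear effect. Double machine learning leaves a product of two nuisance errors (Chernozhukov et al., 2018). Mackey, Syrgkanis and Zadik (2018) improved on this for non-Gaussian treatment noise. Jin, Mackey and Syrgkanis (2025) obtained arbitrarily high order for independent non-Gaussian noise, and proved that the product is essentially optimal for Gaussian noise. Like them, we use the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023). Gu et al. (2026) and Hu and Simchi-Levi (2026) refine that formulation for partially linear models. Our results locate the Gaussian barrier in a nonparametric problem: it always affects the surface, and it affects the subspace only for special links.

Projecting out derivatives of a known likelihood goes back at least to Waterman and Lindsay (1996). Bonhomme, Jochmans and Weidner (2024) use it to obtain orthogonality of any order, and Bonhomme et al. (2026) treat parametric moment models. In our problem both the noise law and the link are unknown functions. Higher-order dose-response estimators (Bonvini and Kennedy, 2022) use smoothness in the covariates, which we do not assume.

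Under the conditions of Section 2, we contribute:

1. An estimator of the CCMS with an explicit, usually infinite, order of robustness, together with confidence sets and dimension selection.
2. An ERS estimator with the $d$-dimensional regression rate plus an explicit confounding term.
3. Lower bounds under moment conditions. They match for the ERS, for the root-$n$ threshold of the CCMS, and for the whole CCMS rate under Gaussian noise.
4. Root-$n$ estimation of the CCMS under effect modification, when the noise has bounded scores.

Section 2 gives the framework, Section 3 the estimators and rates, and Section 4 inference. Section 5 treats effect modification, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Framework

### 2.1 Setup and identification

We observe $n$ independent copies of $(Y,X,C)$, where $C$ takes values in any measurable space. Fix $1\le d<p$, an integer $s\ge2$ with $s>d/2$, and $L\ge2$. Let

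$$
\mathcal G=\{g\in C^s(\mathbb R^d):|\partial^\alpha g(z)|\le Le^{L|z|}\text{ for }|\alpha|\le s\},\qquad
\mathcal M=\{g(B^\top\cdot):g\in\mathcal G,\ B^\top B=I_d\}.
$$

The distribution may change with $n$, so that the bounds are locally uniform.

**Assumption 1 (Model).**

$$
Y=\mu_n(X)+h_n(C)+\varepsilon_Y,\qquad X=f_n(C)+\varepsilon_X .
$$

(a) $\mathbb E(\varepsilon_Y\mid X,C)=0$ and $\mathbb E\varepsilon_Y^2\le L^2$.

(b) $\varepsilon_X$ is independent of $C$. Its density $\rho$ is fixed and positive, with bounded derivatives of every order.

(c) $\mu_n=g_n(\beta_n^\top\cdot)$ with $g_n\in\mathcal G$ and $\beta_n^\top\beta_n=I_d$. Also $\beta_n\to\beta_0$ and $g_n\to g_0\in\mathcal G$ pointwise, and the gradients of $g_0$ span $\mathbb R^d$.

This is Assumption 6 of Hsiao et al. with regularity conditions added. Under consistency and conditional ignorability, $\mathbb E(Y^x)=\mu_n(x)+\mathbb Eh_n(C)$. The constant affects neither causal contrasts nor the CCMS. For large $n$, the projection onto the CCMS is $\Pi_n=\beta_n\beta_n^\top$. Define $\mu_0$ and $\Pi_0$ in the same way from $g_0$ and $\beta_0$.

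**Assumption 2 (First stage).** We are given nonrandom functions $\hat f_n,\hat h_n$ and known numbers $\delta_n\in(0,1]$ and $\eta_n\in(0,L]$, with $\delta_n\to0$, such that

$$
|\hat f_n(C)-f_n(C)|\le\delta_n\ \text{ a.s.},\qquad \mathbb E\{\hat h_n(C)-h_n(C)\}^2\le\eta_n^2 .
$$

The law of $T=\hat f_n(C)$ converges weakly to a probability measure $\nu$.

The functions may come from any learner trained on separate data. If $\mathbb Eh_n^2\le L^2$, we may take $\hat h_n=0$ and $\eta_n=L$. Appendix A relaxes the uniform bound to a moment bound. We usually drop $n$ from $f,h,\delta,\eta$, and we set $\delta^\infty=0$.

### 2.2 Surfaces that confounding can imitate

**Definition 1.** For $k\ge0$, let

$$
\mathcal W_k(t)=\operatorname{span}\Big\{\frac{\partial^\alpha\rho(\cdot-t)}{\rho(\cdot-t)}:|\alpha|\le k\Big\},\qquad
\mathcal N_k=\bigcap_{t\in\mathbb R^p}\mathcal W_k(t).
$$

The space $\mathcal N_0$ consists of the constants. Each $\mathcal N_k$ is finite-dimensional and translation invariant. It therefore consists of *exponential polynomials*, that is, finite sums of terms $P(x)e^{\lambda^\top x}$ with $P$ a polynomial and $\lambda\in\mathbb C^p$ (Anselone and Korevaar, 1964).

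**Assumption 3 (Richness).** For every $k$, $\bigcap_{t\in\operatorname{supp}\nu}\mathcal W_k(t)=\mathcal N_k$.

This holds for every $\nu$ if $\rho$ is Gaussian. It holds for every $\rho$ if $\operatorname{supp}\nu$ has an interior point (Appendix A).

### 2.3 Confounding orders

Let $M$ be a $p\times p$ matrix with $M=(I-\Pi_0)M\Pi_0$. The surfaces

$$
(g_0+\theta\gamma)\{\beta_0^\top(x+\theta M^\top x)\}\tag{1}
$$

change the link by $\theta\gamma$ and rotate the subspace by $\theta M$. Their derivative at $\theta=0$ is $D(x)=x^\top M\nabla\mu_0(x)+\gamma(\beta_0^\top x)$. A smooth $D$ has this form exactly when

$$
(I-\Pi_0)\nabla D=M\nabla\mu_0,\qquad M=(I-\Pi_0)M\Pi_0 .\tag{2}
$$

**Definition 2.** The order $k_\beta$ is the least $k$ for which some $D\in\mathcal N_k$ satisfies (2) with $M\ne0$. The order $k_\mu$ is the least $k$ for which some nonconstant $D\in\mathcal N_k$ satisfies (2), with $M=0$ allowed. An order is infinite if there is no such $k$.

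Thus $1\le k_\mu\le k_\beta\le\infty$.

**Proposition 1.**

(a) If $a^\top\nabla g_0$ is not an exponential polynomial for any $a\ne0$, then $k_\beta=\infty$ for every $\rho$.

(b) Suppose each $\partial^\alpha\rho/\rho$ grows at most polynomially, and no $b^\top\varepsilon_X$ with $b\ne0$ is Gaussian. Then every $\mathcal N_k$ consists of constants, and $k_\mu=k_\beta=\infty$.

(c) If $\rho$ is Gaussian, then $k_\mu=1$ and $k_\beta=1+\min_{a\ne0}\deg(a^\top\nabla g_0)$. Here a function that is not a polynomial has infinite degree.

The proof is in Appendix C.1.

For a single index, (a) covers every nonconstant link with finite limits at $\pm\infty$, such as a sigmoid. In (c) with $d=1$, $k_\beta$ is the degree of the link. The additive simulation design of Hsiao et al. has Gaussian noise and link $4\sin z_1+2z_2^2+z_1z_2$, so there $k_\mu=1$ and $k_\beta=2$.

Gaussian noise is not the only obstruction. If $\varepsilon_X$ has an independent log-gamma first coordinate, with density proportional to $\exp(cu-e^u)$, then $e^{x_1}\in\mathcal N_1$. This reflects Ferguson's (1962) classification of location families that are exponential families.

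## 3 Estimation of the CCMS

### 3.1 A criterion based on shifted residuals

Choose an integer $K\ge1$ and put $N=p+K$. The test functions are

$$
\Phi=\{\phi\in C^N(\mathbb R^{2p}):|\partial^\alpha\phi(x,t)|\le e^{-|x|^2-|t|^2}\text{ for }|\alpha|\le N\}.
$$

Write $U=X-T$ for the exposure residual and $\mathbb P_n$ for the sample average. Define

$$
J_n(\phi)=\sup_{t\in\mathbb R^p,\ |v|\le K\delta}\big|\mathbb P_n\,\phi(U+t+v,\,t)\big|,
$$

$$
Q_n(\mu)=\sup_{\phi\in\Phi}\Big[\big|\mathbb P_n\,\phi(X,T)\{Y-\hat h(C)-\mu(X)\}\big|-2^K\eta\,J_n(\phi)\Big].
$$

A test function with small $J_n$ has mean near zero under every small shift of the residuals, so it is nearly uncorrelated with every function of $C$. The criterion compares each moment with the bias that confounding could produce in it. It is an adversarial moment criterion, in the spirit of Dikkala et al. (2020), and it requires no estimate of $\rho$.

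Let $\hat\mu=\hat g(\hat B^\top\cdot)$ minimize $Q_n$ over $\mathcal M$ to within $n^{-1/2}$, chosen measurably from a countable dense subset. Put $\hat\Pi=\hat B\hat B^\top$. Matrix norms are operator norms.

**Theorem 1 (Subspace).** Under Assumptions 1–3,

$$
\|\hat\Pi-\Pi_n\|=O_p\big(n^{-1/2}+\eta\,\delta^{\min(K,k_\beta)}+\eta\delta\,\|\Pi_n-\Pi_0\|\big).
$$

The last term vanishes for a fixed surface, and it can be omitted in each of the three cases of Proposition 1.

In particular, suppose $\delta\le n^{-\kappa}$ for some $\kappa>0$, and take $K\ge1/(2\kappa)$. Then $\|\hat\Pi-\Pi_n\|=O_p(n^{-1/2})$ in cases (a) and (b), and in case (c) when no $a^\top\nabla g_0$ with $a\neq0$ is a polynomial. This holds even if $\eta$ does not tend to zero.

The proof is in Appendix C.2.

**Remark 1.** It matters that the test functions depend on $T$. Suppose $g=\sin$ and $\beta^\top f(C)$ is uniform on $[0,2\pi]$. The regression of $Y-\mathbb E(Y\mid C)$ on $X-\mathbb E(X\mid C)$ is then identically zero, so its central mean subspace is trivial. With Gaussian noise, Theorem 1 still gives the root-$n$ rate.

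### 3.2 Estimating the ERS

Fix $r_0>0$. We measure the error in causal contrasts by

$$
\ell(\tilde\mu,\mu)=\inf_{c\in\mathbb R}\|\tilde\mu-\mu-c\|_{L_2(\{|x|\le r_0\})}.
$$

The remaining confounding bias is smooth in $x$. We therefore keep the low frequencies of $\hat\mu$ and estimate the high frequencies by ordinary regression.

Put $\sigma=n^{-1/(2s+d)}$ and $\sigma_1=\sigma^{d/(2N+2d)}$. Let $\mathsf K$ be a smooth kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1$ to $\lceil 2s(N+d)/d\rceil$. Write $\mathsf K_\sigma=\sigma^{-d}\mathsf K(\cdot/\sigma)$. Let $\chi\ge0$ be smooth, compactly supported and positive on $\{|x|\le r_0+2\}$. With $\mathbb P_n'$ the average over a second sample of size $n$, define

$$
\hat u(z)=\frac{\mathbb P'_n\,\chi(X)\mathsf K_\sigma(z-\hat B^\top X)\{Y-\hat h(C)-\hat\mu(X)\}}{\mathbb P'_n\,\chi(X)\mathsf K_\sigma(z-\hat B^\top X)},\qquad
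\check\mu(x)=\hat\mu(x)+(\hat u-\mathsf K_{\sigma_1}*\hat u)(\hat B^\top x).
$$

**Theorem 2 (Surface).** Under Assumptions 1–3, if $\eta\delta^K=O(n^{-1/2})$, then

$$
\ell(\check\mu,\mu_n)=O_p\big(n^{-s/(2s+d)}+\eta\delta^{k_\mu}\big).
$$

The proof is in Appendix C.3.

### 3.3 Lower bounds

Fix $\rho,\nu,\beta_0,g_0$ and the sequences $\delta_n,\eta_n$. Take $C=(T,S)$ with law $\nu\times\mathrm{Unif}[0,1]$, and set $\hat f(C)=T$ and $\hat h=0$.

We call $r_n$ a *lower bound* if there is $c>0$ with the following property. For every sequence of estimators, there is a sequence of distributions satisfying Assumptions 1–2 under which, for all large $n$, the error exceeds $cr_n$ with probability at least $c$. The estimators may know $\rho$, $\nu$ and $\mu_0$.

**Theorem 3 (Optimality).** Suppose $\int e^{c|t|}\nu(dt)<\infty$ for every $c$, and $L$ is sufficiently large.

(a) For the surface, $n^{-s/(2s+d)}+\eta\delta^{k_\mu}$ is a lower bound.

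(b) If $\rho$ also has all exponential moments, then $n^{-1/2}+\min(\eta\delta^{k_\beta},n^{-1/4})$ is a lower bound for the subspace.

(c) If $\rho$ is Gaussian, then $n^{-1/2}+\eta\delta^{k_\beta}$ is a lower bound for the subspace.

In (b) and (c), the distributions can be chosen with $\|\Pi_n-\Pi_0\|$ at most of the order of the bound.

The proof is in Appendix C.4.

The last term of Theorem 1 is negligible along these distributions. In this local sense, when $k_\beta<\infty$ and the conditions of Theorems 1 and 3(b) hold, root-$n$ estimation is possible exactly when $\eta\delta^{k_\beta}=O(n^{-1/2})$.

The table gives the resulting rates under Assumptions 1–3, for polynomially decaying $\delta$ and large $K$.

| Noise | Directional derivatives of $g_0$ | CCMS | ERS |
|---|---|---|---|
| Any | None is an exponential polynomial | $n^{-1/2}$ | $n^{-s/(2s+d)}+\eta\delta^{k_\mu}$ |
| As in Proposition 1(b) | Unrestricted | $n^{-1/2}$ | $n^{-s/(2s+d)}$ |
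| Gaussian | None is a polynomial | $n^{-1/2}$ | $n^{-s/(2s+d)}+\eta\delta$ |
| Gaussian | Least degree $j$ | $n^{-1/2}+\eta\delta^{j+1}$ | $n^{-s/(2s+d)}+\eta\delta$ |

For example, take Gaussian noise, a sigmoid link, no outcome model and $\delta=n^{-0.01}$. The minimax rate is $n^{-0.01}$ for the surface and $n^{-1/2}$ for the subspace.

## 4 Inference for the CCMS and its importance scores

Hsiao et al. summarize the CCMS by the diagonal entries of $\Pi_n$, which they call subspace importance scores. Inverting our criterion gives simultaneous confidence intervals for them. Let $c_0=c_0(p,d,s,L,K)$ be the constant in Lemma 2, and define

$$
\mathcal C_n=\Big\{BB^\top:\ B^\top B=I_d,\ \ Q_n\{g(B^\top\cdot)\}\le \frac{c_0}{\epsilon\sqrt n}+p^{K/2}\eta\delta^K\text{ for some }g\in\mathcal G\Big\}.
$$

Put $\tau_n=n^{-1/2}+\eta\delta^K$. Let $\hat d$ be the least working dimension for which $\inf Q_n<\tau_n^{1/2}$.

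**Corollary 1.** Under Assumptions 1–2, $\Pr(\Pi_n\in\mathcal C_n)\ge1-\epsilon$ for every $n$. If Assumption 3 also holds, the diameter of $\mathcal C_n$ obeys the bound of Theorem 1, and $\Pr(\hat d=d)\to1$.

The proof is in Appendix C.2. Coverage does not depend on $k_\beta$, and it holds when a score equals zero or one.

## 5 Effect modification

We now let the covariates modify the effect of the reduced exposure. Replace the outcome equation by

$$
Y=m_n(\beta_n^\top X,C)+\varepsilon_Y,\qquad m_n(\cdot,c)\in\Lambda_n(c)\,\mathcal G,\qquad \Lambda_n\ge0,\quad \mathbb E\Lambda_n(C)^2\le1 .\tag{3}
$$

Set $g_n=\mathbb Em_n(\cdot,C)$. Keep parts (a)–(c) of Assumption 1, and the parts of Assumption 2 that concern $\hat f$. Under ignorability, the index form in (3) follows from the assumption of Hsiao et al. that the reduced exposure is well defined.

Let $\hat B'$ minimize, to within $n^{-1/2}$ over matrices with $B^\top B=I_d$,

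$$
Q_n'(B)=\sup_{\phi\in\Phi}\Big[|\mathbb P_n\,\phi(X,T)Y|-2^K\sup_{g\in\mathcal G}J_n(\phi_{g,B})\Big],\qquad \phi_{g,B}(x,t)=\phi(x,t)g(B^\top x).
$$

**Theorem 4.** Consider model (3).

(a) If every $\partial^\alpha\rho/\rho$ is bounded, then

$$
\|\hat B'\hat B'^\top-\Pi_n\|=O_p\big(n^{-1/2}+\delta^K+\delta\|\Pi_n-\Pi_0\|\big).
$$

(b) Suppose $\rho$ is Gaussian, $g_0$ has $s+1$ continuous derivatives of at most exponential growth, and $\nu$ and $L$ are as in Theorem 3. Then $\min(\delta,n^{-1/4})$ is a lower bound for the subspace in this model.

The proof is in Appendix C.5. Part (a) does not need Assumption 3. It covers multivariate Student noise and invertible linear images of independent logistic variables. Part (b) shows that additivity cannot simply be dropped when the noise is Gaussian.

## 6 Discussion

When the exposure noise is independent of the covariates, finding the relevant combinations of exposures can be much easier than finding the size of their effect. A guarantee that passes through the error of a first-stage ERS estimate cannot reveal this difference.

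The results have several limits. Independence of the noise is used throughout, the dimensions are fixed, and the constants depend on $K$. The criterion $Q_n$ is convex in $g$ for fixed $B$, but we give no computational guarantee for the full minimization. The confidence sets are conservative, and we derive no limit distribution. For non-Gaussian noise, the upper and lower bounds for the subspace differ when $\eta\delta^{k_\beta}\gg n^{-1/4}$.

# Appendix

Write $F=f(C)$, $\Delta=F-T$ and $\rho_t=\rho(\cdot-t)$. Then $U=\varepsilon_X+\Delta$, the two summands are independent, and $|\Delta|\le\delta$. Let $J,Q,Q'$ be the population versions of $J_n,Q_n,Q_n'$. Constants in $\lesssim$ do not depend on $n$.

## A Assumptions

**Structure of $\mathcal N_k$.** A finite-dimensional, translation-invariant space of smooth functions is closed under differentiation, since it contains difference quotients and their limits. Conversely, suppose a finite-dimensional space of smooth functions is closed under differentiation. Solving a linear differential equation gives $D(\cdot+y)=e^{y^\top\nabla}D$ on it, so it is translation invariant.

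For $D\in\mathcal N_k$ we have $D(\cdot+y)\in\mathcal W_k(0)$. Hence

$$
D(x)\rho(x-y)=\sum_{|\alpha|\le k}c_\alpha(y)\,\partial^\alpha\rho(x-y),\tag{4}
$$

where each $c_\alpha(y)$ is a fixed linear functional of $e^{y^\top\nabla}D$. Thus $c_\alpha$ is smooth, and it and each of its derivatives are $\lesssim\|D\|e^{c|y|}$, for any norm on $\mathcal N_k$.

The functions $\partial^\alpha\rho$ are linearly independent, because the Fourier transform of $\rho$ is nonzero near the origin.

**Assumption 3.** If $\rho$ is Gaussian, every $\mathcal W_k(t)$ is the space of polynomials of degree at most $k$, so the assumption holds.

Next let $t_0$ be interior to $\operatorname{supp}\nu$, and let $D\in\mathcal W_k(t)$ for all $t$ near $t_0$. Differentiating the relation $D(\cdot+t)\in\mathcal W_k(0)$ in $t$ shows that all derivatives of $D$ lie in $\mathcal W_k(t_0)$. Their span is finite-dimensional and closed under differentiation, so it contains every translate of $D$. Hence $D\in\mathcal N_k$.

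**Assumption 2.** Suppose only that $\|\Delta\|_{L_r}\le n^{-\kappa}$ with $r\kappa>1$. Take $\delta=n^{-\kappa'}$ with $0<\kappa'<\kappa-1/r$. Markov's inequality gives $\Pr(|\Delta|>\delta)=o(1/n)$. Conditioning $C$ on $|\Delta|\le\delta$ changes the law of the sample by $o(1)$ in total variation. It preserves Assumption 1, with the second-moment bounds multiplied by $1+o(1)$. Theorems 1 and 2 therefore apply with this $\delta$, after doubling $\eta$ and $L$.

## B Technical lemmas

### B.1 The criterion

For bounded $\phi$, put $\Psi_\phi(v,t)=\int\phi(x,t)\rho(x-t-v)\,dx$. Independence gives

$$
\mathbb E\{\phi(X,T)\mid C\}=\Psi_\phi(\Delta,T),\qquad J(\phi)=\sup_{t,\,|v|\le K\delta}|\mathbb E\Psi_\phi(v+\Delta,t)|.\tag{5}
$$

**Lemma 1.** If $|\partial_v^\alpha\Psi_\phi|\le c$ for $|\alpha|=K$, then

$$
\sup_{t,\,|v|\le\delta}|\Psi_\phi(v,t)|\le2^KJ(\phi)+c\,p^{K/2}\delta^K .
$$

Consequently $Q(\mu_n)\le p^{K/2}\eta\delta^K$.

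*Proof.* Fix $t$, and let $(\mathcal A\Psi)(v)=\mathbb E\Psi(v+\Delta)$. We use the Neumann identity

$$
\mathrm{Id}=\sum_{j<K}(\mathrm{Id}-\mathcal A)^j\mathcal A+(\mathrm{Id}-\mathcal A)^K .
$$

For $|v|\le\delta$, the $j$th term involves $\mathcal A\Psi_\phi$ only at points of norm at most $(j+1)\delta$. It is therefore at most $2^jJ(\phi)$. The last term is an expected $K$-fold difference whose steps have $\ell_1$ norm at most $\sqrt p\,\delta$. It is at most $c(\sqrt p\,\delta)^K$.

For $\phi\in\Phi$ we may take $c=1$, by placing the derivatives on $\phi$. Finally, $\mathbb E\phi(X,T)\{Y-\hat h-\mu_n\}=\mathbb E\{(h-\hat h)\Psi_\phi(\Delta,T)\}$ and $\mathbb E|h-\hat h|\le\eta$. ∎

**Lemma 2.** There is $c_0=c_0(p,d,s,L,K)$ such that $\mathbb E\sup_{\mathcal M}|Q_n-Q|\le c_0n^{-1/2}$. In model (3), the same bound holds for $\mathbb E\sup_B|Q_n'-Q'|$.

*Proof.* We use two standard results. The unit ball of $C^m$ on a ball in $\mathbb R^j$ has uniform entropy $O(u^{-m/j\cdot(j/m)^2})=O(u^{-j/m})$ at scale $u$, with a constant polynomial in the radius (van der Vaart and Wellner, 1996, Theorem 2.7.1). The expected supremum of $\sqrt n|\mathbb P_n-\mathbb E|$ over a class is at most a constant times its $L_2$ bracketing integral (van der Vaart, 1998, Corollary 19.35).

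Consider the functions $\phi(x,t)\mu(x)$ and $\phi(x,t)e^{L|x|}$, for $\phi\in\Phi$ and $\mu\in\mathcal M$. They are uniformly bounded and Lipschitz, and smaller than $u$ outside a ball of radius $O(\sqrt{\log(1/u)})$. On that ball the links have $C^s$ norm $u^{-o(1)}$. Covering $\phi$, $g$ and $B$ separately gives uniform entropy $O(u^{-r})$ for any $r>\max(2p/N,d/s)$. We can take $r<2$.

The shifted functions in $J_n$ need a further grid over $(t,v)$. This adds $O(\log(1/u))$ to the entropy, since those functions are below $u$ when $|t|$ exceeds the same radius.

Multiplying such a class by a fixed variable with bounded second moment leaves a bounded bracketing integral. For $Q_n$, write

$$
Y-\hat h-\mu=\mu_n-\mu+(h-\hat h+\varepsilon_Y).
$$

For $Q_n'$, use the multiplier $Ye^{-L|X|}$. ∎

### B.2 Stability modulo $\mathcal N_k$

Set $\mathcal W_{-1}=\mathcal N_{-1}=\{0\}$, and let $-1\le k<K$. We make the following choices once.

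By Assumption 3 and finite dimensionality, there are finitely many $t_i\in\operatorname{supp}\nu$ with $\bigcap_i\mathcal W_k(t_i)=\mathcal N_k$ for all such $k$. Let $\mathbb B'$ be a ball with these points in its interior. Choose $\psi_\alpha\in C_c^\infty$ with $\int\psi_\alpha\,\partial^{\alpha'}\rho=1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|<K$.

Choose a closed ball $\mathbb B$ containing $\{|x|\le r_0+2\}$ and every set $\mathbb B'+\operatorname{supp}\psi_\alpha$. Take it so large that restriction to $\mathbb B$ is injective on the finite-dimensional space spanned by the $\mathcal W_{K-1}(t_i)$ and the entries of $\nabla\mu_0$.

Let $\mathcal E$ be the Banach space of $C^N$ functions on $\mathbb R^p$ that vanish outside $\mathbb B$. Let $\mathcal E_k$ consist of those $\xi\in\mathcal E$ with $\int\xi D=0$ for all $D\in\mathcal N_k$. Define

$$
\|D\|_-=\sup_{\xi\in\mathcal E,\,\|\xi\|\le1}\Big|\int\xi D\Big|,\qquad
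e_k(D)=\min_{D'\in\mathcal N_k}\|D-D'\|_-=\sup_{\xi\in\mathcal E_k,\,\|\xi\|\le1}\Big|\int\xi D\Big| .
$$

The last equality follows from the Hahn–Banach theorem. Write $D^{(k)}$ for a minimizer.

Let $\mathcal F_k$ be the space of functions $\phi(x,t)$ that vanish outside $\mathbb B\times\mathbb B'$, have continuous derivatives $\partial_x^\alpha\partial_t^{\alpha'}\phi$ for $|\alpha|,|\alpha'|\le N$, and satisfy

$$
\int\phi(x,t)\,\partial^\alpha\rho(x-t)\,dx=0\qquad\text{for all }t\text{ and }|\alpha|\le k.\tag{6}
$$

It is a Banach space under the largest supremum norm of these derivatives.

**Lemma 3.** For each $\xi\in\mathcal E_k$ there is $\phi\in\mathcal F_k$ with $\|\phi\|\lesssim\|\xi\|$ and

$$
(\mathcal R\phi)(x):=\int\phi(x,t)\rho(x-t)\,\nu(dt)=\xi(x).
$$

*Proof.* The operator $\mathcal R:\mathcal F_k\to\mathcal E$ is bounded. For $\zeta\in\mathcal E$ and smooth $w$ supported in $\mathbb B'$, the function

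$$
\phi_{\zeta,w}(x,t)=w(t)\Big\{\zeta(x)-\sum_{|\alpha|\le k}\psi_\alpha(x-t)\int\zeta\,\partial^\alpha\rho_t\Big\}
$$

belongs to $\mathcal F_k$.

Fix $w\ge0$ with $\int w\,d\nu>0$. The map $\zeta\mapsto\mathcal R\phi_{\zeta,w}$ is multiplication by the smooth positive function $\int w(t)\rho_t\,\nu(dt)$, minus an operator that is bounded into $C^{N+1}$. It is thus an isomorphism of $\mathcal E$ minus a compact operator, and its range is closed with finite codimension. The range of $\mathcal R$ contains this subspace, so it is also closed.

Let $\mathcal L\in\mathcal E^*$ vanish on the range of $\mathcal R$. For all $\zeta$ and $w$,

$$
\int w(t)\Big[\mathcal L(\zeta\rho_t)-\sum_{|\alpha|\le k}\mathcal L\{\psi_\alpha(\cdot-t)\rho_t\}\int\zeta\,\partial^\alpha\rho_t\Big]\nu(dt)=0 .
$$

The bracket is continuous in $t$, so it vanishes at each $t_i$. Taking $\zeta=\xi/\rho_{t_i}$ shows that $\mathcal L(\xi)=\int\xi D_i$ for all $\xi\in\mathcal E$, with some $D_i\in\mathcal W_k(t_i)$. The $D_i$ agree on $\mathbb B$, hence everywhere. Their common value lies in $\mathcal N_k$, so $\mathcal L$ vanishes on $\mathcal E_k$.

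By the Hahn–Banach theorem, the range of $\mathcal R$ contains $\mathcal E_k$. The open mapping theorem gives the norm bound. ∎

**Lemma 4.** Let $\tau\ge\tau_n$, and let $\tilde\mu\in\mathcal M$ satisfy $Q(\tilde\mu)\le\tau$. Put $D=\tilde\mu-\mu_n$. For all large $n$, uniformly in $\tau$ and $\tilde\mu$,

$$
e_k(D)\lesssim\tau+\eta\delta^{k+1},\qquad -1\le k<K .
$$

*Proof.* We use induction on $k$. Take $\xi\in\mathcal E_k$ with $\|\xi\|\le1$, and take $\phi$ from Lemma 3. By (6) and Taylor's theorem,

$$
|\partial_v^\alpha\Psi_\phi(v,t)|\lesssim|v|^{k+1-|\alpha|}\qquad\text{for }|\alpha|\le k+1,\ |v|\le K+1.\tag{7}
$$

By (5), $J(\phi)\lesssim\delta^{k+1}$. A fixed multiple of $\phi$ lies in $\Phi$, and both $Q(\tilde\mu)$ and $Q(\mu_n)$ are $\lesssim\tau$. Subtracting the two moments gives

$$
|\mathbb E\,\phi(X,T)D(X)|\lesssim\tau+\eta\delta^{k+1}.\tag{8}
$$

Now let $D'\in\mathcal N_j$ with $0\le j\le k$. Apply (4) with $y=F$, which is bounded when $T\in\mathbb B'$. Then (7) gives

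$$
|\mathbb E\,\phi(X,T)D'(X)|\lesssim\|D'\|_-\,\delta^{k+1-j}.
$$

We have $D^{(k)}=\sum_{j=0}^k(D^{(j)}-D^{(j-1)})$, with $D^{(-1)}=0$. The $j$th summand lies in $\mathcal N_j$. Its norm is at most $2e_{j-1}(D)\lesssim\tau+\eta\delta^j$, by the induction hypothesis. Therefore

$$
|\mathbb E\,\phi(X,T)D^{(k)}(X)|\lesssim\tau+\eta\delta^{k+1}.\tag{9}
$$

For $k=-1$ the sum is empty, so no induction hypothesis is needed.

Put $(\mathcal R_n\phi)(x)=\mathbb E\{\phi(x,T)\rho(x-F)\}$. Then $\mathbb E\,\phi(X,T)G(X)=\int G\,\mathcal R_n\phi$ for continuous $G$. For $|\alpha|\le N$, the functions $t\mapsto\partial_x^\alpha\{\phi(x,t)\rho(x-t)\}$ are uniformly bounded and Lipschitz. Since $|F-T|\le\delta$ and the law of $T$ converges weakly to $\nu$, we get $\|\mathcal R_n\phi-\xi\|_{\mathcal E}\le\omega_n$, where $\omega_n\to0$ does not depend on $\xi$.

Because $\int\xi D^{(k)}=0$,

$$
\int\xi D=\int(\xi-\mathcal R_n\phi)(D-D^{(k)})+\mathbb E\,\phi D-\mathbb E\,\phi D^{(k)} .
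$$

Take the supremum over $\xi$ and use (8) and (9). This gives $e_k\le\omega_ne_k+O(\tau+\eta\delta^{k+1})$, and the claim follows once $\omega_n\le1/2$. ∎

**Lemma 5.** Let $\tilde\mu_n=\tilde g_n(B_n^\top\cdot)\in\mathcal M$ be nonrandom. Put $D_n=\tilde\mu_n-\mu_n$, $e_k=e_k(D_n)$ and $\theta_n=\|B_nB_n^\top-\Pi_n\|$. Suppose $e_0\to0$. Then $\nabla\tilde\mu_n\to\nabla\mu_0$ uniformly on $\mathbb B$, and $\theta_n\to0$. Moreover, for $0\le k<K$:

(i) If $k<k_\beta$, then $\theta_n=O(e_k+\|\Pi_n-\Pi_0\|e_0)$. In the cases of Proposition 1, $\theta_n=O(e_k)$.

(ii) If $k<k_\mu$, then $e_0=O(e_k)$.

*Proof.* The gradients $\nabla\tilde\mu_n$ are bounded and equicontinuous on $\mathbb B$. They converge to $\nabla\mu_0$ as distributions on its interior, hence uniformly. By the choice of $\mathbb B$, the values of $\nabla\mu_0$ there span the range of $\Pi_0$. Since $(I-B_nB_n^\top)\nabla\tilde\mu_n=0$, it follows that $\theta_n\to0$.

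When $\theta_n>0$, put $M_n=(I-\Pi_n)B_nB_n^\top/\theta_n$. The two projections have equal rank, so $\|M_n\|=1$. Since $(I-\Pi_n)\nabla\mu_n=0$,

$$
(I-\Pi_n)\nabla D_n=\theta_nM_n\nabla\tilde\mu_n .\tag{10}
$$

(i) Suppose the claim fails. Along a subsequence, $e_k+\|\Pi_n-\Pi_0\|e_0=o(\theta_n)$ and $M_n\to M$, where $M=(I-\Pi_0)M\Pi_0\ne0$. By (10),

$$
(I-\Pi_n)\nabla D_n^{(k)}/\theta_n\to M\nabla\mu_0\tag{11}
$$

as distributions on the interior of $\mathbb B$.

We have $\|D_n^{(k)}-D_n^{(0)}\|_-\le2e_0$ in a finite-dimensional space, so $\nabla D_n^{(k)}=O(e_0)$ on $\mathbb B$. We may therefore replace $\Pi_n$ by $\Pi_0$ in (11). The space $(I-\Pi_0)\nabla\mathcal N_k$ is finite-dimensional, hence closed. So some $D\in\mathcal N_k$ satisfies (2) on $\mathbb B$, and then everywhere. This contradicts $k<k_\beta$.

If only $e_k=o(\theta_n)$ is assumed, (11) still holds. It places every entry of $M\nabla\mu_0$ in the span of the first derivatives of $\mathcal N_k$. A nonzero row of $M$ gives an entry $a^\top\nabla g_0(\beta_0^\top x)$ with $a\ne0$. In cases (a), (b) and (c), this entry would be an exponential polynomial, zero, or a polynomial of degree at most $k-1$, respectively. Each is impossible.

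(ii) Suppose $e_k=o(e_0)$ along a subsequence. By (i), $\theta_n=o(e_0)$. Along a further subsequence, $(D_n^{(k)}-D_n^{(0)})/e_0$ converges to some $D\in\mathcal N_k$ at distance one from the constants. By (10), $(I-\Pi_0)\nabla D=0$. This contradicts $k<k_\mu$. ∎

### B.3 Exact imitation of a surface by confounding

**Lemma 6.** In the setting of Theorem 3, fix $k\ge1$. There is $c>0$ with the following property. Suppose $\mu^\dagger\in\mathcal M$ and $\mu^\dagger-\mu_0=D+R$, where

$$
D\in\mathcal N_k,\qquad\|D\|\le c\,\eta\delta^k,\qquad n\sup_{|v|\le1}\mathbb ER(T+v+\varepsilon_X)^2\le c .
$$

Then, for large $n$, there are two priors on distributions obeying the bounds in Assumptions 1–2, with surfaces $\mu_0$ and $\mu^\dagger$, whose mixture laws for the sample are within $1/2$ in total variation.

*Proof.* Define a reference law in which $T,S,\Delta,\varepsilon_X$ are independent, $X=T+\Delta+\varepsilon_X$, and $\Delta$ has density $\pi(v)\propto(1-|v|^2/\delta^2)_+^{2k+1}$. With the coefficients in (4), put

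$$
H(t,v)=\frac1{\pi(v)}\sum_{|\alpha|\le k}\partial_v^\alpha\{c_\alpha(t+v)\pi(v)\}.
$$

Integration by parts and (4) give

$$
\int H(t,v)\rho(x-t-v)\pi(v)\,dv=D(x)\int\rho(x-t-v)\pi(v)\,dv .
$$

That is, $\mathbb E\{H(T,\Delta)\mid X,T\}=D(X)$. For $|\alpha|\le k$ we have $\int(\partial^\alpha\pi)^2/\pi\lesssim\delta^{-2|\alpha|}$. The exponential moments of $\nu$ then give $\|H\|_{L_2}\lesssim\|D\|\delta^{-k}\le c\eta$.

We hide $\Delta$ in the covariate by randomizing over a fine partition, as in Robins et al. (2009). Split $[0,1]$ into $n^3$ equal cells, and draw an independent $\Delta_j\sim\pi$ for each. Under both priors, $f(C)=T+\Delta_{j(S)}$, where $j(S)$ is the cell of $S$. Let $Z$ be an independent standard normal variable.

- Under the first prior, the surface is $\mu_0$, $h(C)=H(T,\Delta_{j(S)})$, and $\varepsilon_Y=Z$.
- Under the second, the surface is $\mu^\dagger$, $h=0$, and $\varepsilon_Y=H(T,\Delta')-D(X)+Z$. Given $(X,C)$, the variable $\Delta'$ is drawn afresh from the reference law of $\Delta$ given $(X,T)$.

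In both cases $\mathbb E(\varepsilon_Y\mid X,C)=0$. The prior mean of $\mathbb Eh^2$ is at most $\|H\|_{L_2}^2$, and that of $\mathbb E\varepsilon_Y^2$ is at most $1+\|H\|_{L_2}^2$. By Markov's inequality, the draws that violate the moment bounds have prior probability $O(c^2)$. Discarding them changes each mixture by $O(c^2)$ in total variation.

With probability $1-O(1/n)$, the observations fall in distinct cells. Up to that error, the $(X,C)$ are independent draws from the reference law under both mixtures. Given $(X,C)$, the outcome is distributed as $\mu_0(X)+H(T,\Delta')+Z$ under the first, and as the same variable plus $R(X)$ under the second. By convexity, the Kullback–Leibler divergence between these product laws is at most $n\mathbb ER(X)^2/2\le c/2$. Pinsker's inequality completes the proof for small $c$. ∎

## C Proofs of main results

### C.1 Proof of Proposition 1

(a) If $D\in\mathcal N_k$ satisfies (2), the entries of $M\nabla\mu_0$ lie in $\mathcal N_k$. A nonzero row of $M$ has the form $a^\top\beta_0^\top$ with $a\ne0$. Then $a^\top\nabla g_0$ is an exponential polynomial.

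(b) Suppose $\mathcal N_k$ contains a nonconstant function. Decompose its complexification into joint generalized eigenspaces of the commuting operators $\partial_j$. Either it contains $e^{\lambda^\top x}$ for some $\lambda\ne0$, or it consists of polynomials and contains some $b^\top x$ with real $b\ne0$. Let $\varphi$ be the characteristic function of $\varepsilon_X$.

In the first case, polynomial growth forces $\lambda=i\omega_0$ with $\omega_0$ real. Fourier transformation of (4), for this function and its conjugate, gives $\varphi(\omega\pm\omega_0)=P_\pm(\omega)\varphi(\omega)$ with polynomials $P_\pm$. Hence $P_-(\omega+\omega_0)P_+(\omega)=1$ near zero, so $P_+$ is constant. Then $e^{i\omega_0^\top x}\rho$ is a constant multiple of $\rho$, which is impossible.

In the second case, Fourier transformation gives $b^\top\nabla\varphi=P\varphi$ as distributions, for a polynomial $P$. The right side is continuous, so the directional derivative exists classically. Hence $u\mapsto\varphi(ub)$ is the exponential of a polynomial. Marcinkiewicz's (1939) theorem states that such a characteristic function is Gaussian. This contradicts the hypothesis.

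(c) Here $\mathcal N_k$ is the space of polynomials of degree at most $k$. A linear function of $\beta_0^\top x$ gives $k_\mu=1$. The argument in (a) shows that some $a^\top\nabla g_0$ has degree at most $k_\beta-1$ when $k_\beta<\infty$. Conversely, take $b\ne0$ with $\Pi_0b=0$. Then $D(x)=(b^\top x)\,a^\top\nabla g_0(\beta_0^\top x)$ satisfies (2) with $M=ba^\top\beta_0^\top$, and has degree $1+\deg(a^\top\nabla g_0)$. ∎

### C.2 Proofs of Theorem 1 and Corollary 1

Lemmas 1 and 2 give $Q(\hat\mu)=O_p(\tau_n)$. Fix $A\geq1$, and consider any nonrandom sequence with $Q(\tilde\mu_n)\le A\tau_n$. Lemma 4 gives $e_0\lesssim\tau_n+\eta\delta\to0$. Apply Lemmas 4 and 5(i) with $k=\min(K,k_\beta)-1$:

$$
\theta_n=O\big(\tau_n+\eta\delta^{\min(K,k_\beta)}+\eta\delta\|\Pi_n-\Pi_0\|\big).
$$

The last term is absent in the cases of Proposition 1. The sequence was arbitrary, so the bound holds for the supremum over $\{Q\le A\tau_n\}$. This set contains $\hat\mu$ with probability arbitrarily close to one when $A$ is large. Theorem 1 follows.

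Coverage of $\mathcal C_n$ follows from Lemmas 1 and 2 and Markov's inequality. The surfaces defining $\mathcal C_n$ satisfy $Q=O_p(\tau_n)$ uniformly, which gives the diameter bound.

The true dimension is accepted with probability tending to one, because $Q_n(\mu_n)=O_p(\tau_n)$. Surfaces with fewer than $d$ indices belong to $\mathcal M$. If a sequence of them had $Q\le2\tau_n^{1/2}$, Lemmas 4 and 5 would make their gradients converge to $\nabla\mu_0$ on $\mathbb B$. This is impossible, since the values of $\nabla\mu_0$ there span $d$ dimensions. By Lemma 2, smaller dimensions are rejected with probability tending to one. ∎

### C.3 Proof of Theorem 2

Put $D=\hat\mu-\mu_n$ and $\theta=\|\hat\Pi-\Pi_n\|$. Argue as in C.2, using Lemma 5(ii) with $k=\min(K,k_\mu)-1$ and Lemma 5(i) with $k=0$. This gives

$$
e_{K-1}(D)=O_p(n^{-1/2}),\qquad e_0(D)+\theta=O_p(n^{-1/2}+\eta\delta^{k_\mu}).\tag{12}
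$$

Condition on the first sample, and let $\gamma(z)=D(\hat Bz)$. On compact sets, $\gamma$ is bounded in $C^s$ and $D(x)=\gamma(\hat B^\top x)+O(\theta)$. Define

$$
q(z)=\mathbb E\int_{\hat B^\top x=z}\chi(x)\rho(x-F)\,dx,
$$

and define $q_h$ in the same way with the factor $(h-\hat h)(C)$ inside the expectation. Both have uniformly bounded derivatives of every order. By tightness of $F$, $q$ is bounded below on $\{|z|\le r_0+1\}$.

Let $u=-\gamma+q_h/q$. The numerator and denominator of $\hat u$ estimate $qu$ and $q$. Their biases are $O(\sigma^s+\theta)$, and their integrated variances are $O\{(n\sigma^d)^{-1}\}=O(\sigma^{2s})$. The denominator is uniformly consistent, by Bernstein's inequality on a polynomial-size grid. Hence $\hat u-u=O_p(\sigma^s+\theta)$ in $L_2(\{|z|\le r_0+1\})$.

Write $\mathcal SG=\mathsf K_{\sigma_1}*G$. At $z=\hat B^\top x$,

$$
(\check\mu-\mu_n)(x)=\mathcal S\gamma+(\mathrm{Id}-\mathcal S)(q_h/q)+(\mathrm{Id}-\mathcal S)(\hat u-u)+O(\theta).
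$$

The second term is $O(\sigma^s)$ by the vanishing moments of $\mathsf K$. The third is $O_p(\sigma^s+\theta)$ in $L_2$ by Young's inequality.

For the first term, let $\hat B_\perp$ be an orthonormal complement of $\hat B$, and let $\omega$ be a smooth probability density on the unit ball of $\mathbb R^{p-d}$. Put $\xi_z(x)=\mathsf K_{\sigma_1}(z-\hat B^\top x)\,\omega(\hat B_\perp^\top x)$. For $|z|\le r_0$,

$$
\mathcal S\gamma(z)=\int\xi_zD+O(\theta),\qquad \int\xi_z=1,\qquad\|\xi_z\|_{L_1}\lesssim1,\qquad\|\xi_z\|_{\mathcal E}\lesssim\sigma_1^{-N-d}=\sigma^{-d/2}.
$$

Decompose $D$ as $D^{(0)}+(D^{(K-1)}-D^{(0)})+(D-D^{(K-1)})$. The first part is constant. The second is $O(e_0)$ uniformly on $\mathbb B$. The third contributes $O(\sigma^{-d/2}e_{K-1})=O_p(\sigma^s)$. Now apply (12). ∎

### C.4 Proof of Theorem 3

For each $n$, we use the construction for the larger term in the bound. When Lemma 6 applies, the two-point testing bound shows that any estimator has error at least half the separation, with probability at least $1/4$, under some distribution in the priors. All links below belong to $\mathcal G$ after the index matrix is orthonormalized, provided $L$ is large. They and their index matrices converge to $g_0$ and $\beta_0$.

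(b) Take $\mu^\dagger$ as in (1), with $\gamma=0$, any permitted $M\ne0$, and $\theta=cn^{-1/2}$. Its subspace is at distance of order $\theta$ from $\Pi_0$. Lemma 6 applies with $D=0$, since $|R(x)|\lesssim\theta e^{c'|x|}$.

If $k=k_\beta<\infty$, take $D_*\in\mathcal N_k$ satisfying (2) with $M\ne0$. Put $\gamma(z)=D_*(\beta_0z)$ and use (1) again. Taylor's theorem gives $\mu^\dagger-\mu_0=\theta D_*+R$ with $|R(x)|\lesssim\theta^2e^{c'|x|}$. Lemma 6 applies with $\theta=c\min(\eta\delta^k,n^{-1/4})$.

(c) The term $n^{-1/2}$ comes from (b). If $k_\beta<\infty$, choose $a\neq0$ with $\deg(a^\top\nabla g_0)=k_\beta-1$, and $b\ne0$ with $\Pi_0b=0$. For $\mu^\dagger(x)=g_0(\beta_0^\top x+\theta a\,b^\top x)$,

$$
\mu^\dagger(x)-\mu_0(x)=b^\top x\int_0^\theta(a^\top\nabla g_0)(\beta_0^\top x+ua\,b^\top x)\,du .
$$

This is a polynomial of degree at most $k_\beta$ with coefficients $O(\theta)$. Lemma 6 applies with $R=0$ and $\theta=c\eta\delta^{k_\beta}$.

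(a) For the regression term, take $f=\hat f$, $h=0$ and standard normal errors. Add to $g_0$ subsets of order $\sigma^{-d}$ disjoint smooth bumps in $\{|z|\le r_0/2\}$, each with width of order $\sigma$, height $c\sigma^s$ and integral zero. The Varshamov–Gilbert bound gives $\exp(c'\sigma^{-d})$ links separated by order $\sigma^s$ in $\ell$. Their divergences are $O(nc^2\sigma^{2s})=O(c^2\sigma^{-d})$. Fano's inequality gives the lower bound $\sigma^s$ (Tsybakov, 2009, Chapter 2).

Now let $k=k_\mu<\infty$. It suffices to find a nonconstant $D_*\in\mathcal N_k$ such that $\mu_0+\theta D_*$ has $d$ indices, close to $\beta_0$, for small $\theta$. Lemma 6 then applies with $R=0$ and $\theta=c\eta\delta^k$. The separation in $\ell$ is of order $\theta$, because $D_*$ is analytic and nonconstant.

If $\mathcal N_k$ contains a nonconstant function of $\beta_0^\top x$, take that function. Otherwise take $D_*$ from Definition 2, necessarily with $M\ne0$. The entries of $M\nabla\mu_0$ lie in $\mathcal N_k$ and depend only on $\beta_0^\top x$. So they form a constant vector $b\ne0$, and $D_*(x)=b^\top x+\gamma(\beta_0^\top x)$. The same reasoning applied to $\nabla D_*$ shows that $\gamma$ is affine.

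The vector $a=\beta_0^\top M^\top b/|b|^2$ satisfies $a^\top\nabla g_0\equiv1$. With $G=g_0+\theta\gamma$, the quantity $\lambda=a^\top\nabla G$ is a constant tending to one, and

$$
\mu_0(x)+\theta D_*(x)=G(\beta_0^\top x+\theta a\,b^\top x/\lambda).
$$

This surface has $d$ indices, as required. ∎

### C.5 Proof of Theorem 4

**(a)** Bounded scores make every $\partial^\alpha\rho$ integrable. Lemma 1 therefore applies to $\phi_{g,\beta_n}$, uniformly in $\phi$ and $g$, with the derivatives placed on $\rho$. Apply it with $\Lambda_n(c)g=m_n(\cdot,c)$ for each fixed $c$, and average over $C$. This gives $Q'(\beta_n)\lesssim\delta^K$.

By Lemma 2, $Q'(\hat B')=O_p(\tau)$, where $\tau=n^{-1/2}+\delta^K$. As in C.2, it suffices to treat nonrandom $B=B_n$ with $Q'(B)\lesssim\tau$. For every $\phi$ in a fixed multiple of $\Phi$,

$$
|\mathbb E\,\phi(X,T)Y|\lesssim\tau+\sup_{g\in\mathcal G}J(\phi_{g,B}).\tag{13}
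$$

*Step 1: consistency.* Let $b$ be a unit vector with $B^\top b=0$. Let $\zeta$ be a smooth probability density supported near $x_0$, and let $w$ be a smooth cutoff equal to one on a large ball. Take $\phi(x,t)=w(t)\,b^\top\nabla\zeta(x)/\rho(x-t)$.

Integration by parts gives $\Psi_{\phi_{g,B}}(0,t)=0$, so the right side of (13) is $O(\tau+\delta)$. It also gives

$$
\mathbb E\,\phi Y=-b^\top\mathbb E\Big\{w(T)\int\zeta(x)\,\beta_n\nabla m_n(\beta_n^\top x,C)\,dx\Big\}+O(\delta).
$$

By tightness of $T$ and (3), we can choose $w$ and $\zeta$ so that the expected vector is arbitrarily close to $\nabla\mu_0(x_0)$ for all large $n$. Hence $(I-BB^\top)\nabla\mu_0(x_0)\to0$ for each $x_0$, and $BB^\top\to\Pi_0$.

*Step 2: functions balanced on each fiber.* Use orthogonal coordinates $x=(z,y)$ with $z=\beta_0^\top x$. Fix a coordinate vector $\mathbf e\in\mathbb R^{p-d}$. We claim that every nonempty open subset of $\mathbb R^d$ supports a smooth probability density $\lambda$ for which some $\psi\in C_c^\infty(\mathbb R^p)$ satisfies, for all $z$,

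$$
\int\psi\,\partial^\alpha\rho\,dy=0\quad(|\alpha|<K),\qquad\int\psi\rho\,y\,dy=\lambda(z)\,\mathbf e .\tag{14}
$$

Choose $z_0$ in the open set to maximize the dimension of $\operatorname{span}\{\partial^\alpha\rho(z_0,\cdot):|\alpha|<K\}$, and choose a basis among these functions. Adjoin the functions $y_j\rho(z_0,\cdot)$. The enlarged family is linearly independent, since the scores are bounded and nonzero linear functions are not. It therefore has a dual family in $C_c^\infty$.

The pairing matrix stays invertible for $z$ near $z_0$, which gives a dual family depending smoothly on $z$. By maximality, the chosen derivatives remain a basis there. Take $\lambda$ supported in this neighborhood and multiply it by the appropriate dual function. This proves the claim.

By linearity, (14) is also solvable for finite combinations of such $\lambda$. Place one in each cube of a fine grid, weighted by the volume of the cube. On any given ball, $\lambda(z)\,dz$ then approximates Lebesgue measure arbitrarily well, uniformly against functions with bounded Lipschitz norm.

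*Step 3: the local bound.* For large $n$, $B^\top x$ and $\beta_n^\top x$ are invertible linear functions of $z+Ay$ and $z+A'y$, respectively. Here $A,A'\to0$, $\|A'\|\lesssim\|\Pi_n-\Pi_0\|$ and $\|BB^\top-\Pi_n\|\lesssim\|A-A'\|$. Write $m_n(\beta_n^\top x,c)=\bar m(z+A'y,c)$.

Let $\zeta$ now be a smooth compactly supported density on $\mathbb R^d$. Put

$$
\Xi(z,y,t)=w(t)\,\zeta(z)\,(\psi\rho)(x-t),\qquad\phi(x,t)=\Xi(z+Ay,y,t)/\rho(x-t).
$$

This $\phi$ lies in a fixed multiple of $\Phi$. For $G$ in a family that is locally bounded in $C^2$, define

$$
\Gamma(A,A'',v)=\int\phi(x,t)\,G(z+A''y)\,\rho(x-t-v)\,dx .
$$

The following bounds are uniform in $t$ and $G$. By (14), $\Gamma(0,0,v)=O(|v|^K)$. Also $\nabla_v\Gamma$ is Lipschitz in $(A,A'')$. Thus

$$
\Gamma(A,A'',v)=\Gamma(A,A'',0)+O\{|v|^K+(\|A\|+\|A''\|)|v|\}.
$$

A change of variables gives $\Gamma(A,A'',0)=\int\Xi(z,y,t)\,G\{z+(A''-A)y\}\,dx$. By Taylor's theorem and (14), this equals

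$$
w(t)\Big\{\int\zeta(z)\lambda(z-\beta_0^\top t)\nabla G(z)\,dz\Big\}^{\!\top}(A''-A)\,\mathbf e+O(\|A''-A\|^2).
$$

Use $A''=A$ on the right side of (13) and $A''=A'$ on the left. We obtain

$$
|V_n^\top(A'-A)\mathbf e|\lesssim\tau+\delta(\|A\|+\|A'\|)+\|A-A'\|^2,
$$

where

$$
V_n=\mathbb E\Big\{w(T)\int\zeta(z)\lambda(z-\beta_0^\top T)\nabla\bar m(z,C)\,dz\Big\}.
$$

Given $z_1$, choose $\zeta$ concentrated near $z_1$, then the cutoff $w$, then $\lambda$ as in Step 2. This makes $V_n$ arbitrarily close to $\nabla g_0(z_1)$ for all large $n$. Do so at $d$ points whose gradients form a basis, and for each $\mathbf e$. The same bound then holds for $\|A-A'\|$.

Since $\|A\|\le\|A'\|+\|A-A'\|$ and both $\delta$ and $\|A-A'\|$ tend to zero, we conclude that $\|A-A'\|\lesssim\tau+\delta\|A'\|$. This proves (a).

**(b)** Take a unit vector $b$ with $\Pi_0b=0$, a unit vector $a\in\mathbb R^d$, and $\theta=c\min(\delta,n^{-1/4})$. Put $G=a^\top\nabla g_0$. Let $H$ be the function built in Lemma 6 for $D(x)=\theta b^\top x\in\mathcal N_1$, so that $\|H\|_{L_2}\lesssim\theta/\delta\le c$. Repeat that construction with the following outcome models.

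- Under the first prior, the index matrix is $\beta_0$, $m(z,C)=g_0(z)+G(z)H(T,\Delta_{j(S)})$, and $\varepsilon_Y=Z$.
- Under the second, the conditional mean is $g_0(\beta_0^\top X+\theta a\,b^\top X)$, and $\varepsilon_Y=G(\beta_0^\top X)\{H(T,\Delta')-D(X)\}+Z$.

The exponential moments give $\mathbb E\,G^2H^2\lesssim c^2$. For large $L$, the moment bounds therefore hold outside prior probability $O(c^2)$. The realized mean of $H$ has prior expectation $O(\theta)$ and prior variance $O(n^{-3})$. So $g_n\to g_0$ after discarding a further $o(1)$ of prior mass.

Given $(X,C)$, the two outcome laws differ by a shift $R(X)$ with $|R(x)|\lesssim\theta^2e^{c'|x|}$, so $n\mathbb ER^2\lesssim c^4$. The subspaces are at distance of order $\theta$. The total variation argument of Lemma 6 and the two-point bound complete the proof. ∎
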